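\documentclass[orivec]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{DEF}{Definition}
\newtheorem{OBS}{Observation}
\newtheorem{THE}{Theorem}
\newtheorem{LEM}{Lemma}

\newcommand{\B}{\mathfrak{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SD}{\mathcal{S}_D}
\newcommand{\CF}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\wid}{\mathrm{w}}
\newenvironment{prf}[1]{\par\medskip\noindent\textit{Proof for #1:} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Success conditions and finite axiomatizability in descriptor revision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle
\thispagestyle{plain}

\begin{abstract}
In descriptor revision, every success condition gives rise to a type of belief change. Zhang characterized one of these types, choice revision, by five postulates, and observed that their counterparts are too weak for sentential revision. We ask which success conditions admit a finite characterization. We work with relational models over finite propositional languages, and require one list of universally quantified postulates to serve for all these languages. We prove that if any finite list works, then so does Zhang's, with reciprocity extended to loops of some bounded length. For conditions that demand only the presence of beliefs, or only their absence, we give a decidable criterion and an explicit bound on this length. For arbitrary success conditions the question is undecidable, and indeed $\Sigma^0_2$-complete. Every loop length from two upwards is the least sufficient one for some condition, and this length, when finite, has no computable bound.
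\\
\textbf{Keywords}: descriptor revision, choice revision, success condition, reciprocity, finite axiomatizability, undecidability
\end{abstract}

\section{Introduction}

Types of belief change are commonly distinguished by what they are meant to achieve. A revision succeeds if the input is believed afterwards, and a contraction succeeds if it is not. Since the work of Alchourr\'on, G\"ardenfors and Makinson \cite{agm}, a central task for each type has been to find a representation theorem: a short list of postulates that are satisfied by exactly the operations obtainable from a given construction.

Hansson's \emph{descriptor revision} \cite{hansson14,hansson17} supplies one construction for all these types. The agent has an ordering of the belief sets that she might adopt, and she moves to the first of them that meets the success condition. Such conditions are written with a belief operator $\B$. Besides $\B p$ for revision and $\neg\B p$ for giving up a belief, they include $\B p\wedge\neg\B q$ for replacement \cite{hansson09}, $\B p\vee\B\neg p$ for making up one's mind \cite{zh15}, and $\B p_1\vee\dots\vee\B p_n$ for choice revision \cite{zhang18}.

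One would hope that a uniform construction leads to uniform representation theorems. Zhang \cite{zhang18} found evidence on both sides. On the one hand, choice revision by finite sets in a finite language is characterized by closure, relative success, regularity, confirmation and reciprocity, and these five postulates make sense for any success condition. Reciprocity says that two changes have the same outcome if each achieves the aim of the other. The key step in the proof is that it implies \emph{strong reciprocity}, the same statement for loops of any number of changes. On the other hand, Zhang showed by an example that this implication fails for sentential revision. The difference suggests two questions.
\begin{enumerate}
\item For which success conditions are the five postulates sufficient?
\item For which success conditions is any finite list of postulates sufficient?
\end{enumerate}

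We answer both for finite propositional languages, where the same list has to work for every such language and postulates are universally quantified. To each condition we assign a \emph{width}, which is the number of changes that a complete list of postulates must be able to compare at one time. A finite list exists exactly if the width is finite. The main results are the following.
\begin{enumerate}
\item[(a)] The width is at most $k$ if and only if the five postulates, with reciprocity extended to loops of length at most $k$, are sufficient (Theorem \ref{thm:rings}). For $k=2$ and $k=3$ this is decidable (Observation \ref{obs:small}).
\item[(b)] If a condition demands only the presence of beliefs, or only their absence, then a finite test decides whether its width is finite, and a finite width obeys an explicit bound (Theorem \ref{thm:pure}).
\item[(c)] If the two kinds of demand may be mixed, then no algorithm decides whether a finite list exists. It is already undecidable whether loops of length at most four suffice (Theorems \ref{thm:spectra} and \ref{thm:undec}).
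\end{enumerate}

Earlier negative results on postulates concern particular classes of models. Schlechta \cite{schlechta} and Ben-Naim \cite{bennaim} showed that certain families of distance operators have no finite universal characterization. Tur\'an and Yaggie \cite{ty} obtained a result of this kind for revision based on certain classes of partial orders. We take our notion of a postulate from \cite{bennaim}. Undecidability has been studied in belief change for richer logics such as temporal logic \cite{kr}. In our setting the logic is propositional, every model is finite, and only the success condition varies. To our knowledge, neither a classification such as (b) nor the undecidability of the existence of a finite representation theorem has been obtained before.

Reciprocity and strong reciprocity correspond to the weak and the strong axiom of revealed preference, and the latter also to the loop rule of \cite{klm}. Caradonna \cite{caradonna} characterized the domains of choice on which the weak axiom ensures rationalizability. Falakh, Rudolph and Sauerwald \cite{frs} characterized, by the absence of ``critical loops'', the logics in which AGM revision is representable by total preorders. The rings in our Theorem \ref{thm:rings} are obstructions in the same spirit. Our main work is to determine which obstructions a success condition can produce as the language grows.

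Section \ref{sec:prel} fixes the notation, and Section \ref{sec:derived} gives the general representation theorem. Sections \ref{sec:pure} and \ref{sec:mixed} treat pure and mixed conditions, and Section \ref{sec:concl} lists some open questions. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prel}

Throughout, $\mathcal{L}$ ranges over propositional languages with finitely many variables, and $\mathrm{Cn}$ is classical consequence. A \emph{belief set} is a set of sentences closed under $\mathrm{Cn}$. The agent's initial belief set $K$ is consistent. We often identify a belief set with the set of its models. Every set of valuations then counts as a belief set, and passing to a subset means acquiring beliefs.

A \emph{molecular descriptor} is a truth-functional combination of expressions $\B\varphi$. A set of sentences satisfies $\B\varphi$ if it contains $\varphi$, and the connectives have their usual meaning.

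A \emph{relational model} for $K$ is a linearly ordered set $(\mathbb{X},\leqq)$ of belief sets whose first element is $K$.\footnote{The definition in \cite{hansson14,zhang18} requires a unique least element among the members of $\mathbb{X}$ that satisfy a given descriptor, if there are any. In a finite language every subset of $\mathbb{X}$ is defined by a descriptor, so this amounts to a linear order.} The outcome of revising $K$ by a descriptor is the first element of $\mathbb{X}$ that satisfies it, and it is $K$ if there is none.

We write $f[X]$ for the image of $X$ under $f$, and $\Z_m$ for the integers modulo $m$. Two indices $i,j\in\Z_m$ are \emph{distant} if $j\notin\{i-1,i,i+1\}$.

\section{Operations derived from descriptor revision}\label{sec:derived}

\subsection{Success conditions and postulates}

\begin{DEF}
A \emph{success condition} is a molecular descriptor $D$ in schematic variables $p_1,\dots,p_n$. An \emph{input} for $D$ is an $n$-tuple $f$ of sentences of $\mathcal{L}$. We write $X\Vdash f$, and say that $X$ satisfies $f$, if $X$ satisfies the descriptor $D(f)$ obtained by substituting $f$ for the variables.

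A \emph{$D$-operation} $\star$ on $K$ assigns a set $K\star f$ of sentences to every input $f$. It is \emph{relational} if there is a relational model in which, for every $f$, the outcome of revising $K$ by $D(f)$ is $K\star f$.
\end{DEF}

In this notation the postulates of \cite{zhang18} take the following form, where $k\geq 2$.
\begin{enumerate}
\item[] $(\star 1)$ $K\star f=\mathrm{Cn}(K\star f)$. (\textbf{closure})
\item[] $(\star 2)$ $K\star f=K$ or $K\star f\Vdash f$. (\textbf{relative success})
\item[] $(\star 3)$ If $K\star g\Vdash f$, then $K\star f\Vdash f$. (\textbf{regularity})
\item[] $(\star 4)$ If $K\Vdash f$, then $K\star f=K$. (\textbf{confirmation})
\item[] $(\star 5_k)$ If $2\leq m\leq k$ and $K\star f_{i+1}\Vdash f_i$ for all $i\in\Z_m$, then $K\star f_0=\dots=K\star f_{m-1}$. (\textbf{$k$-reciprocity})
\end{enumerate}
Reciprocity is $(\star 5_2)$, and strong reciprocity is the infinite list of all the $(\star 5_k)$.

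To say that no finite list is sufficient, we need to say what a postulate is. The following definition adapts the normal characterizations of \cite{bennaim}.

\begin{DEF}
A \emph{postulate of width $k$} is a requirement of the form
\[
(\mathcal{L},K,f_1,\dots,f_k,K\star f_1,\dots,K\star f_k)\in\Pi\quad\text{for all inputs } f_1,\dots,f_k,
\]
where $\Pi$ is an arbitrary relation. A set of postulates \emph{characterizes} $D$ if, for every finite $\mathcal{L}$ and every consistent $K$, it is satisfied by exactly the relational $D$-operations on $K$. The condition $D$ is \emph{finitely axiomatizable} if some finite set of postulates characterizes it.

The \emph{width} $\wid(D)$ is the least $k\geq 2$ such that some set of postulates of width at most $k$ characterizes $D$. It is $\infty$ if there is no such $k$.
\end{DEF}

The relation $\Pi$ need not be definable in any formalism. It may relate the inputs to each other, compare the outcomes in any way, and quantify over further sentences or valuations. In particular, the definition covers the postulates of \cite{ty}.

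\subsection{Rings and the representation theorem}

Let $C=\{0,1\}^n$ be the set of valuations of the variables of $D$, and let $\SD$ be the family of subsets of $C$ that satisfy $D$. Every family of subsets of $C$ has this form, for a condition that can be computed from it.

An input determines a function $f$ from the valuations of $\mathcal{L}$ to $C$, and every such function arises from an input. If $X$ is viewed as a set of valuations, then
\[
X\Vdash f\quad\text{iff}\quad f[X]\in\SD .
\]
We use this equivalence as the definition of $X\Vdash f$ for an arbitrary finite set $W$, a subset $X\subseteq W$ and a function $f:W\to C$. Such functions will also be called inputs.

\begin{DEF}
A \emph{frame} is a finite set $W$ together with a family of subsets of $W$, called \emph{blockers}. An input $f:W\to C$ is \emph{free} if no blocker satisfies it. Two subsets of $W$ are \emph{compatible} if there is a free input that both satisfy.

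A \emph{ring} of length $m\geq 3$ for $D$ consists of a frame and sets $X_i\subseteq W$, $i\in\Z_m$, such that:
\begin{enumerate}
\item[] $(\mathrm{R}1)$ $X_i$ and $X_{i+1}$ are compatible for every $i$.
\item[] $(\mathrm{R}2)$ For every free $f$ there is some $j$ with $\{i\mid X_i\Vdash f\}\subseteq\{j,j+1\}$.
\end{enumerate}
\end{DEF}

For $m\geq 4$, condition (R2) just says that sets with distant indices are incompatible. The blockers can be thought of as belief sets that the agent prefers to all the $X_i$. Only free inputs reveal how she ranks the $X_i$, and in a ring they only compare neighbours. She can therefore rank them in a circle, and fewer than $m$ changes will not show it. The next theorem says that this is the only obstacle to an axiomatization.

\begin{THE}\label{thm:rings}
For every success condition $D$ and every $k\geq 2$, the following are equivalent:
\begin{enumerate}
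\item $\wid(D)\leq k$.
\item $D$ has no ring of length greater than $k$.
\item $(\star 1)$ through $(\star 4)$ and $(\star 5_k)$ characterize $D$.
\end{enumerate}
In particular, $D$ is finitely axiomatizable iff $\wid(D)<\infty$.
\end{THE}

Rings of a given length can be looked for in a single frame. The \emph{canonical frame} $\CF_m$ has the domain $C^m$, with projections $\pi_0,\dots,\pi_{m-1}$. Its blockers are all the sets that satisfy none of the projections.\footnote{Its free inputs are analogous to the polymorphisms used in the theory of constraint satisfaction \cite{jeavons}.} This yields an effective answer to our first question.

\begin{OBS}\label{obs:small}
\begin{enumerate}
\item $D$ has a ring of length $m$ iff it has one in $\CF_m$. This is decidable, given $D$ and $m$.
\item $\wid(D)\leq 3$ iff $D$ has no ring of length $4$.
\item $(\star 1)$ through $(\star 4)$ and reciprocity characterize $D$ iff $D$ has no ring of length $3$ or $4$.
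\end{enumerate}
\end{OBS}

\section{Pure success conditions}\label{sec:pure}

A condition that is satisfied by all belief sets, or by none, has no rings. Among the remaining conditions, call $D$ \emph{positive} if $\SD$ is closed under subsets, \emph{negative} if $\SD$ is closed under supersets, and \emph{pure} if it is one or the other.

A positive condition is equivalent to a disjunction $\B\varphi_1\vee\dots\vee\B\varphi_k$, where the $\varphi_i$ are formulas in the schematic variables. It expresses choice revision by a menu of fixed logical form, such as $\{p,\neg p\}$ or $\{p,q,p\leftrightarrow q\}$. A negative condition is equivalent to a disjunction of conjunctions of descriptors $\neg\B\varphi$. It asks the agent to give up one of several packages of sentences.\footnote{The outcome is not required to be included in $K$. Following \cite{hansson17}, we therefore speak of revocation and not of contraction.}

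\begin{DEF}
The \emph{extremal sets} of a pure condition $D$ are the maximal members of $\SD$ if $D$ is positive, and the minimal members if $D$ is negative. Their number is $e(D)$. The condition is \emph{mergeable} if, for every extremal set $S$, any sets $X,Y\subseteq C^2$ with $\pi_0[X]=S=\pi_1[Y]$ are compatible in $\CF_2$.
\end{DEF}

Informally, whenever two belief sets meet two inputs in the same way, there is a single input which both meet and which is met only by belief sets that meet one of the two. This is a weak substitute for the union of two menus, on which the derivation of strong reciprocity in \cite{zhang18} rests. It can be checked by a finite search.

\begin{THE}\label{thm:pure}
Let $D$ be a pure success condition.
\begin{enumerate}
\item If $D$ is mergeable, then $\wid(D)\leq\max\{3,2e(D)\}$.
\item If $D$ is not mergeable, then it has rings of every length $m\geq 4$, and $\wid(D)=\infty$.
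\end{enumerate}
Hence finite axiomatizability is decidable for pure conditions.
\end{THE}

Thus, for choice revision by a menu of $k\geq 2$ sentences of any fixed form, either loops of length at most $2k$ suffice or no finite list of postulates does. For the familiar conditions we can give exact values.

\begin{OBS}\label{obs:table}
The following conditions have the widths shown.
\begin{center}
\upshape
\begin{tabular}{l@{\quad}l@{\quad}c}
Type of change & Success condition & Width\\
\hline
sentential revision & $\B p$ & $\infty$\\
making up one's mind & $\B p\vee\B\neg p$ & $\infty$\\
choice between two sentences & $\B p\vee\B q$ & $3$\\
choice among $n\geq 3$ sentences & $\B p_1\vee\dots\vee\B p_n$ & $2$\\
revocation & $\neg\B p$ & $2$\\
suspension of judgement & $\neg\B p\wedge\neg\B\neg p$ & $3$\\
package revocation & $\neg\B p\wedge\neg\B q$ & $\infty$\\
replacement & $\B p\wedge\neg\B q$ & $\infty$
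\end{tabular}
\end{center}
\end{OBS}

The first line shows that the gap found in \cite{zhang18} for sentential revision cannot be closed by finitely many postulates of any kind covered by our definition. The fourth shows that Zhang's representation theorem survives when menus are limited to three sentences, and the third that it fails when they are limited to two.

\section{Mixed success conditions}\label{sec:mixed}

For a pure condition, one sufficiently long ring guarantees rings of all lengths from four upwards. No such regularity holds in general. The \emph{spectrum} of a first-order sentence is the set of sizes of its finite models.

\begin{THE}\label{thm:spectra}
From every first-order sentence $\sigma$ one can compute a success condition $D_\sigma$ such that:
\begin{enumerate}
\item If $m\geq 4$ is in the spectrum of $\sigma$, then $D_\sigma$ has a ring of length $m$.
\item If $m\geq 5$ and $D_\sigma$ has a ring of length $m$, then $m$ is in the spectrum of $\sigma$.
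\end{enumerate}
\end{THE}

The difficulty is that a success condition looks at one belief set and a bounded number of sentences, whereas the frame and the sets of a ring are arbitrary. We let each set of the ring describe a relational structure, whose elements are tuples of sentences and whose atomic facts are beliefs about these tuples. The condition is designed so that a set whose structure violates a certain universal axiom is compatible with every other set of the ring. Moreover, two sets whose structures disagree on certain relations are compatible with each other. Since a long ring has many incompatible pairs, all its sets must describe the same relations and obey the axiom. The cyclic arrangement of the ring then provides a successor relation, which lets a universal axiom express $\sigma$.

Our main result follows.

\begin{THE}\label{thm:undec}
\begin{enumerate}
\item The set of finitely axiomatizable success conditions is $\Sigma^0_2$-complete. In particular, neither it nor its complement is recursively enumerable.
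\item For each fixed $k\geq 4$, the set of conditions with $\wid(D)\leq k$ is $\Pi^0_1$-complete. For $k=2$ and $k=3$ it is decidable.
\item Every element of $\{2,3,4,\dots\}\cup\{\infty\}$ is the width of some condition.
\item No computable function $b$ satisfies $\wid(D)\leq b(D)$ for all finitely axiomatizable $D$.
\end{enumerate}
\end{THE}

\section{Conclusion and future work}\label{sec:concl}

Over finite languages, the postulates proposed for choice revision have the right form for every success condition. Only the length of the loops has to be adjusted, and other universal postulates cannot reduce the number of changes that must be compared. For pure conditions we can decide whether a finite length is enough, and by Theorem \ref{thm:pure} and Observation \ref{obs:small} we can then compute the least one. For mixed conditions there is no such procedure.

Three questions remain. First, we do not know whether the bound in Theorem \ref{thm:pure} is optimal. Secondly, the conditions $D_\sigma$ are large, and there may be natural classes of mixed conditions for which the problem is decidable. Thirdly, we have allowed all relational models. Restrictions such as those corresponding to success and consistency in \cite{zhang18} limit the available frames, and their effect on the classification is still to be determined.

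\section*{Appendix: Proofs}

\begin{LEM}\label{lem:transfer}
Let $\rho$ be a map from the domain of one frame to that of another, such that the image of every blocker is a blocker. If $h$ is free in the second frame, then $h\circ\rho$ is free in the first, and $X\Vdash h\circ\rho$ iff $\rho[X]\Vdash h$. In particular, if $\rho[X]$ and $\rho[Y]$ are compatible, so are $X$ and $Y$.

If $f_0,\dots,f_{m-1}$ are free inputs of a frame, then $\rho=(f_0,\dots,f_{m-1})$ is such a map into $\CF_m$.
\end{LEM}

\begin{prf}{Lemma \ref{lem:transfer}}
The first part follows from $(h\circ\rho)[X]=h[\rho[X]]$, and the second from $\pi_i\circ\rho=f_i$.
\end{prf}

The next lemma uses the familiar device of eliminating existential quantifiers with the help of a successor relation (cf.\ \cite{leivant}).

\begin{LEM}\label{lem:logic}
From a first-order sentence $\sigma$ one can compute a sentence $\Theta=\forall y_1\dots\forall y_v\,\theta$, where $\theta$ contains neither quantifiers nor identity, in a vocabulary consisting of a unary symbol $P$ and symbols $R_1,\dots,R_t$ of a common arity $r\geq 2$, such that:
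\begin{enumerate}
\item In every model of $\Theta$, each $r$-tuple belongs to exactly one $R_k$.
\item For $m\geq 3$, the sentence $\sigma$ has a model of size $m$ iff there are relations $R_1,\dots,R_t$ on $\Z_m$ which, for every $i\in\Z_m$, satisfy $\Theta$ together with $P=\{i-1,i\}$.
\end{enumerate}
\end{LEM}

\begin{prf}{Lemma \ref{lem:logic}}
Replace functions by their graphs and introduce relation symbols for subformulas. This does not change the spectrum, so we may assume that $\sigma$ is a conjunction of sentences $\forall\bar x\,\exists y\,\psi(\bar x,y)$, with $\psi$ quantifier-free and all non-logical symbols relation symbols of positive arity. Take new symbols $<$, $\mathit{Suc}$, $\mathit{Min}$, $\mathit{Max}$, $P$, and a symbol $Q$ for each conjunct. Consider the universal closures of the following.
\begin{enumerate}
\item[(i)] The axioms saying that $<$ is a strict linear order.
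\item[(ii)] $\mathit{Min}(x)\to\neg z<x$; \ $\mathit{Max}(x)\to\neg x<z$; \ $\mathit{Suc}(x,y)\to x<y\wedge\neg(x<z\wedge z<y)$.
\item[(iii)] $P(x)\wedge P(y)\wedge x<y\to\mathit{Suc}(x,y)\vee(\mathit{Min}(x)\wedge\mathit{Max}(y))$.
\item[(iv)] For each conjunct: $\mathit{Max}(y)\to Q(\bar x,y)$; \ $\mathit{Min}(y)\wedge Q(\bar x,y)\to\psi(\bar x,y)$; \ and $\mathit{Suc}(y,z)\wedge Q(\bar x,z)\to\psi(\bar x,z)\vee Q(\bar x,y)$.
\end{enumerate}
Replace identity everywhere by a new symbol $\approx$, and add $x\approx x$ and $x\approx y\wedge P(x)\to P(y)$.

A model of $\sigma$ on $\{0,\dots,m-1\}$ satisfies these axioms for each $P=\{i-1,i\}$ if we use identity for $\approx$, the natural order with its successor and endpoints, and $\exists z\leq y\,\psi(\bar x,z)$ for $Q(\bar x,y)$.

Conversely, suppose that relations on $\Z_m$ satisfy the axioms for each $P=\{i-1,i\}$. If $a\approx b$, then $b\in\{a-1,a\}\cap\{a,a+1\}=\{a\}$. So $\approx$ is identity and $<$ is linear. By (ii) and (iii), each of the $m$ different pairs $\{i-1,i\}$ consists of two $<$-consecutive elements or of the two endpoints. There are only $m$ such pairs, so all of them occur. As the endpoints are not consecutive, (ii) and (iii) now show that $\mathit{Suc}$, $\mathit{Min}$ and $\mathit{Max}$ have their intended meanings. By (iv), descending from the last element, we find a witness $y$ for each conjunct and each $\bar x$. So $\sigma$ holds.

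Finally, let $r\geq 2$ bound all arities, and take an $r$-ary symbol $R_k$ for each set $k$ of symbols other than $P$. Replace each atom $T(x_1,\dots,x_a)$ with $T\neq P$ by $\bigvee_{k\ni T}R_k(x_1,\dots,x_a,x_a,\dots,x_a)$, and add the axiom that each $r$-tuple is in exactly one $R_k$. This gives $\Theta$.
\end{prf}

\begin{prf}{Theorem \ref{thm:rings}}
\textit{From 3 to 1:} These postulates have width at most $k$.

\textit{From 2 to 3:} A relational operation clearly satisfies $(\star1)$ through $(\star4)$. It satisfies every $(\star5_k)$, since $K\star f_{i+1}\Vdash f_i$ implies $K\star f_i\leqq K\star f_{i+1}$.

Conversely, let $\star$ satisfy the postulates, and let $\mathbb{X}$ consist of $K$ and all outcomes of $\star$. By regularity and confirmation,
\begin{equation}\tag{$\dagger$}
\text{if some member of $\mathbb{X}$ satisfies $f$, then } K\star f\Vdash f .
\end{equation}
For distinct $X,Y\in\mathbb{X}$, write $X\to Y$ if $X=K\star f$ and $Y\Vdash f$ for some $f$. We show that $\to$ has no cycle.

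Otherwise let $X_0\to X_1\to\dots\to X_{m-1}\to X_0$ be a shortest one, with $X_i=K\star f_i$ and $X_{i+1}\Vdash f_i$. By $(\star5_k)$ we have $m>k\geq2$. Consider the frame on the valuations of $\mathcal{L}$ whose blockers are the members of $\mathbb{X}$ that satisfy no $f_i$. Each $f_i$ is free, so (R1) holds by $(\dagger)$.

For (R2), let $h$ be free, and suppose that $I=\{i\mid X_i\Vdash h\}$ is not empty. Represent $h$ by a tuple of sentences, and put $Y=K\star h$. Then $Y\Vdash h$ by $(\dagger)$. So $Y$ is not a blocker, and $Y\Vdash f_j$ for some $j$. For every $i\in I$ we have $Y=X_i$ or $Y\to X_i$. There are two cases.
\begin{enumerate}
\item[(i)] $Y=X_j$. Then $I\subseteq\{j,j+1\}$, since a shortest cycle has no chord.
\item[(ii)] $X_j\to Y$. Then $j\notin I$, since there is no cycle of length two. If $j+d\in I$ with $3\leq d<m$, then passing from $X_j$ to $X_{j+d}$ through $Y$ yields a cycle of length at most $2+m-d<m$. Hence $I\subseteq\{j+1,j+2\}$.
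\end{enumerate}
We have found a ring of length $m>k$, contrary to 2.

The argument now ends as in \cite[Theorem 1]{zhang18}. By confirmation no arrow ends in $K$, so $\to$ extends to a linear order of $\mathbb{X}$ that begins with $K$. If some member of $\mathbb{X}$ satisfies $f$, then $K\star f$ is the first such member, by $(\dagger)$ and the definition of $\to$. Otherwise $K\star f=K$ by relative success. So $\star$ is relational.

\textit{From 1 to 2:} We construct an operation that is not relational but looks relational on any $k$ inputs, as in the wheel arguments of \cite{schlechta,bennaim}. Take a ring of length $m>k$, and free inputs $f_i$ satisfied by $X_i$ and $X_{i+1}$. By (R2), $X_j\Vdash f_i$ iff $j\in\{i,i+1\}$. So the $X_i$ are distinct, and none is a blocker.

The empty set satisfies all inputs or none, so $X_2\neq\emptyset$. Hence $T=f_0[X_2]$ is a non-empty set outside $\SD$. Add a disjoint copy $K$ of $T$ to the domain and make it a blocker. Add further points until the size of the domain is a power of two. Extend each $f_i$ by the natural bijection from $K$ to $T$, and arbitrarily on the further points. The $f_i$ remain free, and every free input of the new frame restricts to a free input of the old one. So we still have a ring. We identify its domain with the set of valuations of a finite language, so that $K$ is a consistent belief set.

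Fix an order of the blockers that begins with $K$. For $j\in\Z_m$, continue it with $X_{j+1},X_{j+2},\dots,X_j$, and let $\star_j$ be the resulting relational operation. All the $\star_j$ agree on an input $f$, except when $f$ is free and is satisfied by two sets $X_i$ and $X_{i+1}$. In that case $i$ is unique, and $K\star_j f=X_i$ for all $j\neq i$. Let $K\star f$ be $X_i$ in that case, and the common value otherwise.

On each input, $\star$ differs from at most one $\star_j$. So on any $k$ inputs it agrees with some $\star_j$. It therefore satisfies every postulate of width at most $k$ that holds for all relational operations. But $K\star f_i=X_i$ for all $i$, so $\star$ violates $(\star5_m)$ and is not relational. Thus $\wid(D)>k$.
\end{prf}

\begin{prf}{Observation \ref{obs:small}}
\textit{1.} Given a ring, let $f_i$ be a free input satisfied by $X_i$ and $X_{i+1}$, and put $\rho=(f_0,\dots,f_{m-1})$. The sets $\rho[X_i]$ and $\rho[X_{i+1}]$ satisfy $\pi_i$, and (R2) holds for the $\rho[X_i]$ by Lemma \ref{lem:transfer}.

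\textit{2.} By Theorem \ref{thm:rings} it suffices to obtain a ring of length $4$ from any ring of length at least $4$. In the given ring, $X_0$ and $X_2$ are incompatible, and each satisfies a free input. Take the disjoint union of the frame with a copy of itself, and let $X_0',X_2'$ be the copies of $X_0,X_2$. An input on the union is free iff both its restrictions are. So $X_0,X_0',X_2,X_2'$ is a ring.

\textit{3.} This follows from 2 and Theorem \ref{thm:rings}.
\end{prf}

\begin{prf}{Theorem \ref{thm:pure}}
\textit{1.} Suppose that there is a ring of length $m>\max\{3,2e(D)\}$. Choose free inputs $f_i$ with $X_i\Vdash f_i$. Choose extremal sets $S_i$ with $f_i[X_i]\subseteq S_i$ in the positive case, and with $S_i\subseteq f_i[X_i]$ in the negative case. Some extremal set $S$ is chosen three times, so $S_i=S_j=S$ for two distant indices. Put $\rho=(f_i,f_j)$. In the positive case let $X=S\times C$ and $Y=C\times S$. In the negative case let $X=\rho[X_i]\cap(S\times C)$ and $Y=\rho[X_j]\cap(C\times S)$.

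By mergeability, some free input of $\CF_2$ is satisfied by $X$ and $Y$. In either case it is then satisfied by $\rho[X_i]$ and $\rho[X_j]$. By Lemma \ref{lem:transfer}, $X_i$ and $X_j$ are compatible, contrary to (R2).

\smallskip
\textit{2.} Let $S$ be extremal, and let $X$ and $Y$ be incompatible in $\CF_2$ with $\pi_0[X]=S=\pi_1[Y]$. Let $m\geq4$.

Suppose first that $D$ is positive. In $\CF_m$ put $V_i=\{w\mid w_{i-1},w_i\in S\}$. Both $V_i$ and $V_{i+1}$ satisfy $\pi_i$. For distant $i$ and $j$, let $\rho:C^2\to C^m$ have the component $\pi_0$ at $i-1$ and $i$, and $\pi_1$ elsewhere. Then $\rho[X]\subseteq V_i$ and $\rho[Y]\subseteq V_j$. By positivity and Lemma \ref{lem:transfer}, $V_i$ and $V_j$ are incompatible. So the $V_i$ form a ring.

From now on $D$ is negative. Call a subset of $C$ a \emph{face} if it is not in $\SD$. Subsets of faces are faces, and the empty set is a face. The extremal sets are the minimal non-faces, and the blockers of $\CF_2$ are the sets both of whose projections are faces.

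Let $N=|S|$. Subsets of incompatible sets are incompatible, so we may assume that $|X|=|Y|=N$. Since $Y\Vdash\pi_1$ and $X\Vdash\pi_0$, incompatibility implies that $\pi_1[X]$ and $\pi_0[Y]$ are faces. In particular $X\neq Y$. No blocker includes $X$ or $Y$. Call $o\in C$ an \emph{apex} of an extremal set $S'$ if $(S'\setminus\{s\})\cup\{o\}$ is a face for every $s\in S'$.

\smallskip
\textit{Case A: some extremal set $S'$ of size $N$ has an apex $o$.}
Let the domain be a disjoint union of a point $w_*$, a set $H$ of size $|X\cap Y|<N$, and sets $H_i$ of size $N-|H|$ for $i\in\Z_m$. Put $V_i=H\cup H_i$. For $l\in\Z_m$, let $f_l$ map each of $V_l$ and $V_{l+1}$ bijectively onto $S'$, and all other points to $o$. Let the blockers be the sets that satisfy no $f_l$. Then (R1) holds.

Let $i$ and $j$ be distant, and let $Z\subseteq V_i\cup V_j\cup\{w_*\}$ include neither $V_i$ nor $V_j$. For each $l$, at most one of $i,j$ lies in $\{l,l+1\}$. So $Z$ has fewer than $N$ points in $V_l\cup V_{l+1}$, and $f_l[Z]$ is a face because $o$ is an apex. Thus $Z$ is a blocker.

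Now let $\rho$ map $X\cup Y$ bijectively onto $V_i\cup V_j$, with $\rho[X]=V_i$ and $\rho[Y]=V_j$, and let it map the rest of $C^2$ to $w_*$. By what was just shown, it takes blockers to blockers. By Lemma \ref{lem:transfer}, $V_i$ and $V_j$ are incompatible. So the $V_i$ form a ring.

\smallskip
\textit{Case B: no extremal set of size $N$ has an apex.}
Then $N\geq2$, for otherwise the element of $\pi_1[X]$ would be an apex of $S$. Consider the graph on $C$ whose edges are the two-element faces, and call a product of two of its components a \emph{block}. Each blocker of $\CF_2$ lies within one block.

Suppose that $N=2$ and $S=\{s,s'\}$. If $s$ and $s'$ were connected, a shortest path between them would begin with vertices $a_0,a_1,a_2$ such that $\{a_0,a_2\}$ is extremal and has the apex $a_1$. So they are not connected. Hence the two points of $X$ lie in different blocks, and so do the two points of $Y$. A loopless graph with at most two edges is bipartite. So there is a map $h:C^2\to S$ that is constant on blocks and has $h[X]=h[Y]=S$. It is free, since $\{s\}$ and $\{s'\}$ are faces. This contradicts the choice of $X$ and $Y$. Therefore $N\geq3$, and $S$ lies within one component $\Gamma$.

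For $\alpha:S\to C$, let $X_\alpha=\{(s,\alpha(s))\mid s\in S\}$. We claim:
\begin{enumerate}
\item[$(\ddagger)$] If $\alpha$ and $\alpha'$ differ only at $s_0$, and $\alpha[S]\cup\alpha'[S]$ is a face, then $X_\alpha$ and $X_{\alpha'}$ satisfy the same free inputs of $\CF_2$.
\end{enumerate}
Every subset of $X_\alpha\cup X_{\alpha'}$ whose image under $\pi_0$ is not the whole of $S$ is a blocker. Let $h$ be free with $X_\alpha\Vdash h$. Then $h$ maps all proper subsets of $X_\alpha$ to faces, so $S'=h[X_\alpha]$ is an extremal set of size $N$. Put $o=h(s_0,\alpha'(s_0))$. For $s\neq s_0$, the set $(S'\setminus\{h(s,\alpha(s))\})\cup\{o\}$ is the image of a blocker, and hence a face. As $o$ is not an apex of $S'$, the corresponding set for $s=s_0$ is not a face. That set is $h[X_{\alpha'}]$. By symmetry, $(\ddagger)$ follows.

Let $\Gamma_1$ and $\Gamma_0$ be the components that include the faces $\pi_1[X]$ and $\pi_0[Y]$, respectively. We have $X=X_\alpha$ for some $\alpha$. Changing one value at a time, we can make $\alpha$ constant within the face $\alpha[S]$, and then move the constant value along edges. So by $(\ddagger)$, $X$ satisfies the same free inputs as $S\times\{c\}$ for every $c\in\Gamma_1$. Symmetrically, $Y$ satisfies the same free inputs as $\{c\}\times S$ for every $c\in\Gamma_0$.

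The sets $X$ and $Y$ lie in the blocks $\Gamma\times\Gamma_1$ and $\Gamma_0\times\Gamma$. If these were different, the input that equals $\pi_0$ on the first block and $\pi_1$ elsewhere would be free and satisfied by both sets. So $\Gamma_0=\Gamma_1=\Gamma$. Fix $c\in S$. It follows that $S\times\{c\}$ and $\{c\}\times S$ are incompatible.

In $\CF_m$, let $V_i$ consist of the points $w$ with $w_{i-1}=w_i\in S$ and all other coordinates equal to $c$. Both $V_i$ and $V_{i+1}$ satisfy $\pi_i$. For distant $i$ and $j$, let $\rho:C^2\to C^m$ have the component $\pi_0$ at $i-1$ and $i$, the component $\pi_1$ at $j-1$ and $j$, and the constant $c$ elsewhere. All components are free, since $\{c\}$ is a face. The map takes $S\times\{c\}$ onto $V_i$ and $\{c\}\times S$ onto $V_j$. By Lemma \ref{lem:transfer} these are incompatible, so the $V_i$ form a ring.
\end{prf}

\begin{prf}{Observation \ref{obs:table}}
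We use Theorem \ref{thm:rings} throughout.

\textit{Sentential revision and replacement:} For $m\geq4$, let $W=\Z_m$ be both the domain and the only blocker, and let $X_i=W\setminus\{i-1,i\}$. The input that makes $p$ false just at $i$, and $q$ false everywhere, is free and is satisfied by $X_i$ and $X_{i+1}$. For both conditions, an input satisfied by two sets is satisfied by their union. Sets with distant indices have the union $W$, so they are incompatible.

\textit{Making up one's mind:} The set $\{1\}$ is extremal. An input satisfied by $\{1\}\times C$ and $C\times\{1\}$ is constant on each, and hence on their union. That union is a blocker of $\CF_2$. So Theorem \ref{thm:pure} applies.

\textit{Package revocation:} The set $S=\{01,10\}$ is extremal. An input satisfied by $S\times\{11\}$ and $\{11\}\times S$ makes $p$ false at a point $x$ of the first set and $q$ false at a point $y$ of the second. It is then satisfied by $\{x,y\}$, which is a blocker of $\CF_2$. Again Theorem \ref{thm:pure} applies.

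\textit{Choice among $n\geq2$ sentences:} A set that satisfies a free input includes no blocker. So any $n$ such sets satisfy a common free input, namely the one that has them as its truth sets. Hence there are no rings if $n\geq3$, and none of length above $3$ if $n=2$. For $n=2$, the singletons of $\Z_3$ form a ring when the blockers are the two-element sets.

\textit{Revocation:} The conjunction of three free inputs is free, and it is satisfied by every set that satisfies one of them. So there are no rings.

\textit{Suspension of judgement:} Here $X\Vdash f$ iff $f$ takes both values on $X$. If $f$ and $g$ are free, $X\Vdash f$ and $Y\Vdash g$, then one of the free inputs $f$, $g$ and $f+g \bmod 2$ is satisfied by both sets. So no ring is longer than $3$. The two-element subsets of $\Z_3$ form a ring in the frame without blockers.
\end{prf}

\begin{prf}{Theorem \ref{thm:spectra}}
Take $\Theta$, $\theta$, $t$, $r$ and $v$ from Lemma \ref{lem:logic}. Since $\Theta$ is universal and contains no identity, it is preserved when the relations of a model are pulled back along any function into its domain.

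\smallskip
\textit{The condition.} Let $d=2+tr$ and $N=2d+3$. We use bit vectors with $d$ \emph{data places}, numbered $1,\dots,d$, and $N$ \emph{marker places}. The data places $3,\dots,d$ are also named by the pairs $(k,l)$ with $1\leq k\leq t$ and $1\leq l\leq r$.

Let $G=\{g_1,\dots,g_N\}\subseteq\{0,1\}^{d+N}$, where $g_s$ has a $1$ in the data place $a$ iff $s\leq a+1$, and has a $1$ in the $s$th marker place and in no other. View $G$ as a matrix with the rows $g_s$. Its columns are pairwise distinct and not constant. The column of the data place $a$ contains $a+1$ ones, and each marker column contains one.

A \emph{bundle of variables} $x$ consists of one schematic variable $x[a]$ for each place $a$. On a domain $W$, an input assigns to it a function $W\to\{0,1\}^{d+N}$, which we call a \emph{bundle}. Let $\beta(x)$ be a molecular descriptor such that a set $X$ satisfies $\beta(u)$ iff
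\begin{itemize}
\item some place is constant on $u[X]$ (this includes the case $X=\emptyset$), or
\item $u[X]$ has at most $N$ elements and $u[X]\neq G$.
\end{itemize}
Put
\begin{align*}
P^*(x)&=\B\neg(x[1]\wedge x[2]),\\
R_k^*(x_1,\dots,x_r)&=\B\neg(x_1[k,1]\wedge\dots\wedge x_r[k,r]),
\end{align*}
and let $\theta^*$ result from $\theta$ by replacing $P$ and $R_k$ by $P^*$ and $R_k^*$. With pairwise disjoint bundles of variables $u_k$, $x_l$, $y_l$, and further variables $q,q',q''$, define
\begin{align*}
E&=\bigvee_{k\leq t}\beta(u_k)\vee\bigvee_{l\leq r}\beta(x_l)\vee
\Bigl((\B q\vee\B q')\wedge\bigvee_{k\leq t}\bigl(P^*(u_k)\wedge R_k^*(x_1,\dots,x_r)\bigr)\Bigr),\\
F&=\bigvee_{l\leq v}\beta(y_l)\vee\bigl(\B q''\wedge\neg\theta^*(y_1,\dots,y_v)\bigr).
\end{align*}
Let $F'$ be a copy of $F$ in new variables, and put
\[
D_\sigma=E\vee F\vee F' .
\]
An input for $D_\sigma$ consists of an $E$-input and two $F$-inputs. A set satisfies it iff it satisfies one of the three parts. So the input is free iff all three parts are.

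For a given frame, let $\U$ be the set of bundles $u$ such that no blocker satisfies $\beta(u)$. All bundles of a free input belong to $\U$.

\smallskip
\textit{From rings to models (item 2).} Let the sets $X_i$ form a ring of length $m\geq5$. Define a structure $M_i$ with the domain $\U$ by
\[
P^i=\{u\mid X_i\text{ satisfies }P^*(u)\},\qquad
R^i_k=\{\bar x\mid X_i\text{ satisfies }R_k^*(\bar x)\}.
\]

(a) \textit{No $X_i$ satisfies a free $F$-input.} Suppose that $X_i$ satisfies the free $F$-input $f$, and let $j$ be distant from $i$. The set $X_j$ satisfies some part of a free $D_\sigma$-input. At least one of the two $F$-parts is different from that part. Replacing it by $f$ gives a free input satisfied by $X_i$ and $X_j$, contrary to (R2).

(b) \textit{No $X_i$ satisfies $\beta(u)$ with $u\in\U$.} Since $\emptyset$ satisfies $\beta(u)$, it is not a blocker. So the $F$-input in which all bundles are $u$ and $q''$ is false everywhere is free. Now apply (a).

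(c) \textit{No subset of $X_i$ is a blocker.} The set $X_i$ satisfies a free $D_\sigma$-input. By (a) and (b), it satisfies the last disjunct of the $E$-part. That disjunct is built from descriptors $\B\varphi$ by conjunction and disjunction, so all subsets of $X_i$ satisfy it too. This argument also shows that $P^i\neq\emptyset$.

(d) \textit{$M_i$ is a model of $\Theta$.} Suppose that $\theta$ fails in $M_i$ at some bundles from $\U$. Take these as $y_1,\dots,y_v$, and give $q''$ the truth set $X_i$. This $F$-input is satisfied by $X_i$, and it is free by (c). That contradicts (a).

(e) \textit{$X_i$ and $X_j$ are compatible iff there are $u\in P^i$, $u'\in P^j$, indices $k,k'$ and a tuple $\bar x\in R^i_k\cap R^j_{k'}$ such that $k\neq k'$ or $u=u'$.}
If both sets satisfy a free input, then by (a) and (b) both satisfy the last disjunct of its $E$-part, say through $k$ and $k'$. Take $u=u_k$ and $u'=u_{k'}$.

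For the converse, give $q$ and $q'$ the truth sets $X_i$ and $X_j$, and use the given $\bar x$. Put $u_k=u$ and $u_{k'}=u'$, which is possible by the assumption, and choose the remaining bundles in $\U$. This $E$-input is satisfied by both sets, and it is free by (c). Complete it with the $F$-parts of any free input.

\smallskip
By (d), the relations $R^i_1,\dots,R^i_t$ partition $\U^r$. Let $i$ and $j$ be distant. Since $P^i$ and $P^j$ are not empty, (e) gives $R^i_k\cap R^j_{k'}=\emptyset$ for $k\neq k'$. So $R^i_k=R^j_k$ for all $k$. By (e) again, $P^i\cap P^j=\emptyset$.

As $m\geq5$, the index $i+3$ is distant from both $i$ and $i+1$. Hence the relations $R^i_k$ do not depend on $i$ at all. Applying (e) to the compatible sets $X_i$ and $X_{i+1}$, we must have $k=k'$, and we obtain some $c_i\in P^i\cap P^{i+1}$. Every index other than $a$ and $a+1$ is distant from one of these two. So $c_a\in P^i$ iff $a\in\{i-1,i\}$.

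Pull the structures $M_i$ back to $\Z_m$ along $a\mapsto c_a$. We obtain fixed relations $R_k$ that satisfy $\Theta$ together with each $P=\{i-1,i\}$. By Lemma \ref{lem:logic}, $m$ is in the spectrum of $\sigma$.

\smallskip
\textit{From models to rings (item 1).} Let $m\geq4$, and let $R_1,\dots,R_t$ be relations on $\Z_m$ as in Lemma \ref{lem:logic}. Let $W=(\{0,1\}^{d+N})^m$, and let the bundle $b_j$ be the $j$th projection, for $j\in\Z_m$. We call the functions $b_j[a]:W\to\{0,1\}$ \emph{coordinates}. Let $X_i$ be the set of points at which:
\begin{enumerate}
\item[(i)] for each $j$, at most one marker coordinate of $b_j$ is $1$;
\item[(ii)] for $j\in\{i-1,i\}$, the coordinates $b_j[1]$ and $b_j[2]$ are not both $1$;
\item[(iii)] for each $k$ and each $(j_1,\dots,j_r)\in R_k$, the coordinates $b_{j_1}[k,1],\dots,b_{j_r}[k,r]$ are not all $1$.
\end{enumerate}
Let the blockers be all the sets that are included in no $X_i$ and satisfy no $\beta(b_j)$. Then every $b_j$ is in $\U$.

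Each $X_i$ contains all points with at most one coordinate equal to $1$. By (i), it contains fewer than half of the points of $W$. Moreover,
\begin{equation}\tag{$*$}
\begin{aligned}
X_i\text{ satisfies }P^*(b_j)\quad&\text{iff}\quad j\in\{i-1,i\},\\
X_i\text{ satisfies }R_k^*(b_{j_1},\dots,b_{j_r})\quad&\text{iff}\quad(j_1,\dots,j_r)\in R_k .
\end{aligned}
\end{equation}
Indeed, if the right side holds, then (ii) or (iii) applies. If it fails, then the point whose ones are exactly the coordinates mentioned on the left belongs to $X_i$.

We next determine $\U$.

\smallskip
\noindent\textit{Claim. If $u\in\U$, then the functions $u[a]$ are pairwise distinct coordinates, and there is an index $j(u)$ such that $u$ agrees with $b_{j(u)}$ in all data places.}

\smallskip
Fix a place $a$, and let $Z$ be a fibre of $u[a]$ that contains at least half of $W$. It satisfies $\beta(u)$, so it is not a blocker. It is too large to be included in any $X_i$, so it satisfies some $\beta(b_j)$. Since $b_j[Z]$ has at least $2^{d+N-1}>N$ elements, some coordinate is constant on $Z$. By its size, $Z$ is a whole fibre of that coordinate. So $u[a]$ is a coordinate or the negation of one.

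For $J\subseteq\Z_m$, let $Z_J=\{z_1,\dots,z_N\}$, where $b_j(z_s)=g_s$ for $j\notin J$, and $b_j(z_s)=g_{N+1-s}$ for $j\in J$. Then $b_j[Z_J]=G$ for all $j$. Since $g_1$ has a $1$ in every data place, (ii) shows that $Z_J$ is included in no $X_i$. So $Z_J$ is a blocker, and hence $u$ maps it bijectively onto $G$.

It follows that the number of ones of $u[a]$ on $Z_\emptyset$ is $a+1$ for a data place $a$, and $1$ for a marker place. A negated coordinate has at least $N-(d+1)=d+2$ ones there. So every $u[a]$ is a coordinate, and for a data place it is $b_{j_a}[a]$ for some $j_a$. These coordinates are pairwise distinct, because the columns of $G$ are.

Suppose that $j_a\neq j_{a'}$ for two data places, and take $J=\{j_a\}$. Then $u[a](z_s)=1$ only if $s\geq N-a\geq d+3$, whereas $u[a'](z_s)=1$ only if $s\leq d+1$. So $g_1\notin u[Z_J]$, a contradiction. This proves the claim.

\smallskip
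By the claim, for $u\in\U$ the image $u[X_i]$ contains the zero vector and all $d+N$ unit vectors. So $X_i$ does not satisfy $\beta(u)$. By the claim and $(*)$, the structure $M_i$, defined on $\U$ as before, is the pull-back of $(\Z_m,R_1,\dots,R_t,\{i-1,i\})$ along $u\mapsto j(u)$. It is therefore a model of $\Theta$. Hence no $X_i$ satisfies a free $F$-input.

Now consider a free $D_\sigma$-input. There is exactly one $k$ with $(j(x_1),\dots,j(x_r))\in R_k$. If $X_i$ satisfies the input, then it satisfies the last disjunct of the $E$-part, and so $j(u_k)\in\{i-1,i\}$. Thus $i\in\{j(u_k),j(u_k)+1\}$, which proves (R2).

For (R1), let all bundles be $b_i$. Give $q$ and $q'$ the truth sets $X_i$ and $X_{i+1}$, and make $q''$ and its copy false everywhere. No subset of $X_i$ or $X_{i+1}$ is a blocker, so this input is free. The tuple $(i,\dots,i)$ lies in some $R_k$, so by $(*)$ both $X_i$ and $X_{i+1}$ satisfy the input. The $X_i$ therefore form a ring.
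\end{prf}

\begin{prf}{Theorem \ref{thm:undec}}
By Theorem \ref{thm:rings}, $\wid(D)\leq k$ iff there is no ring of any length $m>k$. By Observation \ref{obs:small} this is a $\Pi^0_1$ condition on $D$ and $k$, and it is decidable for $k\leq3$. So finite axiomatizability is $\Sigma^0_2$.

For the lower bounds fix $k\geq4$. Given a deterministic Turing machine with a distinguished state, let $T$ be the set of numbers $s$ such that the machine, started on a blank tape, is in that state after $s$ steps. The usual description of computations by finite ordered structures \cite{trakhtenbrot,bgg} effectively yields a sentence $\sigma$ with the spectrum $\{k+1+s\mid s\in T\}$: a model of size $k+1+s$ carries the table of the first $s$ steps. By Theorems \ref{thm:rings} and \ref{thm:spectra},
\begin{itemize}
\item $\wid(D_\sigma)\leq4$ if $T$ is empty;
\item $\wid(D_\sigma)=k+1+\max T$ if $T$ is finite and not empty;
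\item $\wid(D_\sigma)=\infty$ if $T$ is infinite.
\end{itemize}

Apply this to a machine that enumerates a recursively enumerable set and enters the distinguished state once for each new element. Finiteness of such a set is $\Sigma^0_2$-complete, and emptiness is $\Pi^0_1$-complete \cite{soare}. This gives 1 and 2.

For 3, the values $2$, $3$ and $\infty$ occur in Observation \ref{obs:table}. For $m\geq4$, take $D_\sigma$ with $\sigma$ saying that there are exactly $m$ elements.

For 4, let the machine enter the distinguished state just once, on halting. Then $D_\sigma$ is finitely axiomatizable, and a computable bound on its width would bound the halting time. This would decide the halting problem.
\end{prf}

\begin{thebibliography}{99}

\bibitem{agm}
Carlos~E. Alchourr\'on, Peter G\"ardenfors, and David Makinson.
\newblock On the logic of theory change: Partial meet contraction and revision functions.
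\newblock {\em The Journal of Symbolic Logic}, 50(2):510--530, 1985.

\bibitem{bennaim}
Jonathan Ben-Naim.
\newblock Lack of finite characterizations for the distance-based revision.
\newblock In {\em Proceedings of KR 2006}. arXiv:cs/0606082.

\bibitem{bgg}
Egon B\"orger, Erich Gr\"adel, and Yuri Gurevich.
\newblock {\em The Classical Decision Problem}.
\newblock Springer, 1997.

\bibitem{caradonna}
Peter~P. Caradonna.
\newblock How strong is the weak axiom?
\newblock Working paper, 2020.

\bibitem{frs}
Faiq~Miftakhul Falakh, Sebastian Rudolph, and Kai Sauerwald.
\newblock {AGM} belief revision, semantically.
\newblock arXiv:2112.13557.

\bibitem{hansson09}
Sven~Ove Hansson.
\newblock Replacement---a {S}heffer stroke for belief change.
\newblock {\em Journal of Philosophical Logic}, 38(2):127--149, 2009.

\bibitem{hansson14}
Sven~Ove Hansson.
\newblock Descriptor revision.
\newblock {\em Studia Logica}, 102(5):955--980, 2014.

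\bibitem{hansson17}
Sven~Ove Hansson.
\newblock {\em Descriptor Revision: Belief Change through Direct Choice}, volume~46 of {\em Trends in Logic}.
\newblock Springer, 2017.

\bibitem{jeavons}
Peter Jeavons.
\newblock On the algebraic structure of combinatorial problems.
\newblock {\em Theoretical Computer Science}, 200:185--204, 1998.

\bibitem{kr}
Dominik Klumpp and Jandson~S. Ribeiro.
\newblock Effective {AGM} belief contraction: A journey beyond the finitary realm.
\newblock arXiv:2409.09171, 2024.

\bibitem{klm}
Sarit Kraus, Daniel Lehmann, and Menachem Magidor.
\newblock Nonmonotonic reasoning, preferential models and cumulative logics.
\newblock {\em Artificial Intelligence}, 44:167--207, 1990.

\bibitem{leivant}
Daniel Leivant.
\newblock Descriptive characterizations of computational complexity.
\newblock {\em Journal of Computer and System Sciences}, 39(1):51--83, 1989.

\bibitem{schlechta}
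Karl Schlechta.
\newblock {\em Coherent Systems}.
\newblock Elsevier, 2004.

\bibitem{soare}
Robert~I. Soare.
\newblock {\em Recursively Enumerable Sets and Degrees}.
\newblock Springer, 1987.

\bibitem{trakhtenbrot}
Boris~A. Trakhtenbrot.
\newblock The impossibility of an algorithm for the decision problem for finite domains (in Russian).
\newblock {\em Doklady Akademii Nauk SSSR}, 70:569--572, 1950.

\bibitem{ty}
Gy\"orgy Tur\'an and Jon Yaggie.
\newblock Non-characterizability of belief revision: An application of finite model theory.
\newblock arXiv:1403.6512, 2014.

\bibitem{zhang18}
Li~Zhang.
\newblock Choice revision.
\newblock arXiv:1804.07602, 2018.

\bibitem{zh15}
Li~Zhang and Sven~Ove Hansson.
\newblock How to make up one's mind.
\newblock {\em Logic Journal of the IGPL}, 23(4):705--717, 2015.

\end{thebibliography}

\end{document}
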